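# How Much Altruism Does Power Control Need? A Covering Number for Social Group Utility Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

In the social group utility maximization (SGUM) framework of Chen, Gong, Yang and Zhang, social ties move a wireless network from selfish play toward network utility maximization. We ask which social graphs keep their power control game near optimal whatever the channel gains are. The game has $N\ge3$ users, logarithmic SINR utilities and linear power costs. We take the worst case over all networks in which selfish transmission raises the noise floor by a factor of at most $G$.

For almost every tie matrix, the worst-case welfare gap is $(N-\kappa)\ln G+O(1)$, where $\kappa$ is a covering number of the social graph. For the remaining matrices we find the exact, possibly fractional, coefficient whenever $\kappa\ge3$. In all cases the gap is bounded in $G$ if and only if $\kappa=N$. For a common tie strength $w$ this means $w>1-1/N$, and we then obtain the worst-case gap in closed form.

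We also compare social graphs of fixed mean tie strength $\beta\in(0,1)$. As $N,G\to\infty$, the worst-case gap divided by $N\ln G$ tends to $1$ for Erdős–Rényi ties, to $1-\beta$ for the best ties chosen without knowing the gains, and to $1-\sqrt\beta$ for the best directed ties chosen with that knowledge.

## I. Introduction

A transmitter that cares about other users has a reason to limit the interference it causes them. Chen, Gong, Yang and Zhang [1] model this by letting each user maximize its own utility plus a weighted sum of its friends' utilities. With no ties, the resulting SGUM game is the usual non-cooperative game. With all ties at full strength, it is network utility maximization (NUM). Their power control simulations show welfare rising steadily between these two ends.

A social graph, however, changes much more slowly than the physical network beneath it, so one set of friendships has to work for many sets of channel gains. This leads to our question: *what does a given social graph guarantee over all physical networks?*

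The answer comes from reading the equilibrium condition as a scheduling constraint. Each transmitter causes a share of the interference at each receiver. At equilibrium, its shares weighted by its ties sum to less than one. Suppose that, within this limit, a set of transmitters can dominate a larger set of receivers. Lowering all their powers together would help more users than it hurts, yet none of them gains by doing so alone. We show that the largest such imbalance governs the worst-case gap. Our main results are the following.

- **General ties.** We determine how fast the gap grows with $G$, except for one degenerate family where we locate the coefficient within one. We characterize bounded gaps without exception.
- **Homogeneous ties.** The gap is bounded exactly when the total selfishness $N(1-w)$ is below one. Hence no fixed $w<1$ suffices for large networks.
- **Binary ties.** An Erdős–Rényi graph of any fixed density below one gives asymptotically the same guarantee per user as no ties at all.
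- **Design.** Ties chosen in advance obey a linear law in their total strength. Directed ties fitted to the gains obey a square-root law.

Section II reviews earlier work and Section III sets up the game. Sections IV to VI present the results, and Sections VII and VIII discuss their scope and conclude. All proofs are in the Appendix.

## II. Related Work

For power control, [1] proves that a socially-aware Nash equilibrium (SNE) exists. It proves uniqueness and monotone welfare for two users and studies larger networks by simulation. We know of no earlier bound on the multi-user welfare gap of this game. The fully altruistic end is well understood through interference pricing [2] and geometric programming [3]. Our uniqueness proof is the standard scaling argument of Yates [4].

Efficiency under altruism has been studied in other games. In nonatomic routing, Chen and Kempe [5] show that any uniform positive level of altruism bounds the price of anarchy. Smoothness bounds for congestion and related games appear in [6], [7], and [8] bounds the efficiency of SNEs in submodular utility systems. For centralized power control, Yi and Caire [9] connect degrees of freedom to the assignment problem, and Chan et al. [10] use extremal networks to compare optimal and binary power control. Neither involves strategic users.

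The closest mathematical work concerns the capacity $\inf_{z>0}P(z)/\prod_i z_i$ of a polynomial. Gurvits, Klein and Leake [11, Theorem 2.1] show that it is at least $(1-\|\nabla P(\mathbf 1)-\mathbf 1\|_1)^N$ when $P$ is real stable with nonnegative coefficients, $P(\mathbf 1)=1$, and the norm is below one. Our identity (4) expresses the welfare gap as minus the logarithm of a capacity.

Given this connection, a limiting form of their theorem bounds the gap by $-N\ln(1-N(1-w))$ for homogeneous ties with $N(1-w)<1$. Their refined bounds have a product form like (3), and their extremal matrices are forests, as is ours for (3). We obtain the exact value for the game, and we treat the regime where their hypothesis fails and the gap diverges. Reading a violated Hall condition from the level sets of a scaling vector, as in Lemma 3, is a known idea in matrix scaling; see [12] and the work of Franks, Soma and Goemans credited there.

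## III. The SGUM Power Control Game

### A. Physical Network Model

The users are links $\mathcal N=\{1,\dots,N\}$ with $N\ge3$. User $i$ chooses a power $p_i>0$ and has individual utility
$$U_i=\ln\frac{h_ip_i}{n_i+\sum_{j\ne i}g_{ji}p_j}-c_ip_i,$$
where $h_i,n_i,c_i>0$ and $g_{ji}\ge0$. Put $x_i=c_ip_i$, $a_{ij}=g_{ij}/(c_in_j)$ and $a_{ii}=0$. Define
$$I_j(x)=1+\sum_i a_{ij}x_i,\qquad \pi_{ij}(x)=\frac{a_{ij}x_i}{I_j(x)}.$$
We call $\pi_{ij}$ the *share* of transmitter $i$ at receiver $j$. Up to an additive constant, the social welfare is
$$V(x)=\sum_i(\ln x_i-x_i)-\sum_j\ln I_j(x).$$

A physical network is thus a matrix $A=(a_{ij})$. Selfish users play $x=\mathbf 1$. For $G\ge1$, let $\mathcal A_G$ be the set of networks with $I_j(\mathbf 1)\le G$ for all $j$.

### B. Social Network Model

A social graph is a matrix $W$ with entries $w_{ij}\in[0,1]$ and zero diagonal. It need not be symmetric. User $i$ maximizes
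$$S_i=U_i+\sum_jw_{ij}U_j,$$
and an SNE is a pure Nash equilibrium for these payoffs.

### C. Equilibrium and Performance Gap

**Proposition 1.** *For every $W$ and $A$ there is a unique SNE $x^W$. It is the positive solution of*
$$x_i+\sum_jw_{ij}\pi_{ij}(x)=1,\qquad i\in\mathcal N.\tag{1}$$
*If $W\le W'$ entrywise, then $x^{W'}\le x^W$ and $V(x^{W'})\ge V(x^W)$. When all ties equal one, the SNE $x^*$ maximizes $V$.*

This is proved in Appendix A. We define the gap and the worst-case gap by
$$\rho(W,A)=V(x^*)-V(x^W),\qquad \bar\rho(W,G)=\sup_{A\in\mathcal A_G}\rho(W,A).$$
Since $V\le-N$ and $V(x^W)\ge V(\mathbf 1)\ge-N-N\ln G$, we have $0\le\bar\rho(W,G)\le N\ln G$.

The direct gains $h_i$ affect neither the SNE nor the gap. When they are large, log-SINR approximates the Shannon rate, so the coefficient of $\ln G$ can be read as a number of lost degrees of freedom.

## IV. Performance Gap for General Social Graphs

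### A. The Covering Number

Let $T,R\subseteq\mathcal N$ be sets of transmitters and receivers. An *allocation* from $T$ to $R$ is a nonnegative matrix $q$ with zero diagonal, supported on $T\times R$. The *load* of user $i$ is $\sum_jw_{ij}q_{ij}$.

**Definition 1.** The set $T$ *serves $R$ at level $\mu$* if some allocation has all loads at most $1$ and $\sum_iq_{ij}\ge\mu$ for every $j\in R$. Let $\mu(T,R)\in[0,\infty]$ be the supremum of these levels. We say that $T$ *covers* $R$ if $\mu(T,R)\ge1$. The *covering number* $\kappa=\kappa(W)$ is the least size of a set that covers $\mathcal N$.

The value $\mu(T,R)$ is that of a linear program, so it is attained when finite. The program is fractional scheduling on unrelated machines with processing times $w_{ij}$. We always have $2\le\kappa\le N$.

Write $d=N-\kappa$, and call $|R|-|T|$ the *surplus* of a pair. By Lemma 1 in the Appendix, $d$ is the largest surplus of a pair in which $T$ covers $R$.

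**Definition 2.** A pair $(T,R)$ is *extremal* if $T$ covers $R$ and the surplus is $d$. The graph $W$ is *regular* if some extremal pair has $\mu(T,R)>1$, and *critical* otherwise. The *depth* of a critical graph is
$$k=N+1-\min\{|R|:(T,R)\text{ is extremal}\}.$$

If $d=0$, the empty pair makes $W$ regular. Multiplying $W$ by $t$ divides every $\mu(T,R)$ by $t$, so the critical matrices have measure zero. They still matter, because graphs with ties in $\{0,1\}$ can be critical.

### B. Performance Analysis

**Theorem 1.** *Fix $W$ and let $G\to\infty$. Then $\bar\rho(W,G)=D\ln G+O(1)$, where*
$$D=\begin{cases}d,&\text{if }W\text{ is regular},\\[2pt] \max\left\{d-1,\ \dfrac{k}{k+1}\,d\right\},&\text{if }W\text{ is critical and }\kappa\ge3.\end{cases}\tag{2}$$
*If $W$ is critical and $\kappa=2$, then $\bar\rho(W,G)$ lies between $\max\{d-1,d/2\}\ln G-O(1)$ and $d\ln G+O(1)$. The constants may depend on $W$.*

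Appendix C contains the proof. The fraction $k/(k+1)$ comes from a cascade of $k$ tiers, in which each tier supplies the residual interference seen by the previous one. Since critical graphs have $d\ge1$, the theorem decides boundedness for every $W$.

**Corollary 1.** *The gap $\rho(W,A)$ is bounded over all physical networks if and only if $\kappa(W)=N$.*

This can be tested with $N$ linear programs, one for each set of $N-1$ users. To compare large social graphs, we also need an error term that does not depend on $W$.

**Theorem 2.** *For every $W$ and every $G\ge e$,*
$$\bigl|\bar\rho(W,G)-(N-\kappa)\ln G\bigr|\le E,\qquad E:=2\ln G+N(\ln\ln G+3).$$

The proof is in Appendix D. Note that $E=o(N\ln G)$ whenever $N$ and $G$ both grow, at any relative speed. In that regime, $\kappa/N$ is the fraction of the worst selfish loss that the social graph removes.

## V. Performance Gap for Homogeneous and Binary Ties

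### A. Homogeneous Social Graph

**Theorem 3.** *Let all ties equal $w$, and put $\varepsilon=1-w$. The gap is bounded over all physical networks if and only if $N\varepsilon<1$. In that case*
$$\sup_A\rho(W,A)=N\varepsilon+\sum_{l=1}^N\ln\frac{1-\varepsilon}{1-l\varepsilon}.\tag{3}$$
*If $w>2/N$, then $D=1/2$ when $N\varepsilon=1$, and $D=\lceil N\varepsilon\rceil-1$ when $N\varepsilon>1$.*

We prove this in Appendix E. Seen through $D$, the passage from selfish play to NUM is a staircase. The transition at $w=1-1/N$ is abrupt. If $N\to\infty$ with $N\varepsilon=c\in(0,1)$ fixed, then (3) divided by $N$ tends to $1+\frac{1-c}{c}\ln(1-c)$. This is below one nat per user for every $c<1$, while at $c=1$ the supremum is infinite.

### B. Binary Social Graphs

For ties in $\{0,1\}$, let
$$C(T)=\{j:w_{ij}=1\text{ for all }i\in T\setminus\{j\}\}$$
be the set of common friends of $T$.

**Proposition 2.** *For binary ties, $\kappa$ is the least size of a set $T$ with $|T|\ge2$ and $|C(T)|\le|T|$. Computing $\kappa$ is NP-hard, even for symmetric binary ties.*

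The proof is in Appendix F. As an example, take $N\ge5$ users who are all friends, except that $w_{12}=w_{21}=0$. Only receivers $1$ and $2$ can be served at no load, each by the other user. So the surplus is at most two. Equality requires $\{1,2\}\subseteq T\cap R$ and uses all available load. The smallest such pair is $(\{1,2\},\{1,2,3,4\})$, up to relabeling. Thus $W$ is critical with $d=2$ and $k=N-3$, and one missing friendship gives
$$D=2-\frac{2}{N-2}.$$

### C. Erdős–Rényi Social Graph

We next take the random model simulated in [1]. Each pair of users independently has a mutual tie of strength one with probability $P_L$.

**Theorem 4.** *Fix $P_L\in(0,1)$. With probability tending to one as $N\to\infty$,*
$$\kappa=(1+o(1))\frac{\ln N}{\ln(1/P_L)},$$
*and $\bar\rho(W,G)\ge N\ln G-O\bigl(\ln N\cdot\ln(NG)\bigr)$ for all $G\ge1$.*

This is also proved in Appendix F. A tie of strength $1/2$ between every two users gives $\kappa=\lceil N/2\rceil$. A full tie between a random half of the pairs gives only about $\log_2N$.

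## VI. Social Graph Design Under a Budget

Let $\mathcal W_B$ be the set of social graphs, symmetric or not, with $\sum_{i,j}w_{ij}\le B$. The best use of this budget depends on whether the ties are chosen before or after the network.

**Theorem 5.** *Let $0<B\le N(N-1)$ and $G\ge e$. With absolute implied constants,*
$$\inf_{W\in\mathcal W_B}\ \sup_{A\in\mathcal A_G}\rho(W,A)=\Bigl(N-\frac BN\Bigr)\ln G+O(E),$$
$$\sup_{A\in\mathcal A_G}\ \inf_{W\in\mathcal W_B}\rho(W,A)=\bigl(N-\sqrt B\bigr)\ln G+O(E).$$
*Homogeneous ties attain the first estimate. Moreover, for every $A\in\mathcal A_G$ and every integer $1\le m\le N$, some binary $W$ with at most $m^2$ directed ties satisfies*
$$\rho(W,A)\le(N-m)\ln G+m.$$

Appendix G contains the proof. Taking $B=\beta N(N-1)$ gives the limits $1-\beta$ and $1-\sqrt\beta$ stated in the abstract. In that limit, even a designer who knows the gains needs a budget of order $N^2$ to remove a constant fraction of the worst-case loss.

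## VII. Further Discussion

Equation (1) can be written as $x_i=1/(1+\sum_jw_{ij}a_{ij}/I_j)$. This is the fixed point of an interference pricing scheme [2] in which receiver $j$ announces the price $1/I_j$ and transmitter $i$ gives it weight $w_{ij}$. Our results therefore also describe the worst-case cost of discounting prices, or of delivering only some of them.

The lower bounds range over arbitrary gain matrices. They do not describe typical random placements, so they are consistent with the simulations in [1]. The proofs use logarithmic utilities, linear costs and ties in $[0,1]$. We have not determined the exact coefficient for critical graphs with $\kappa=2$.

## VIII. Conclusion

The worst-case efficiency of socially-aware power control is governed by the least number of transmitters that can cover all receivers within unit social load. The gap is bounded exactly when all $N$ transmitters are needed. Otherwise it grows logarithmically in the interference level, at a rate that depends on how the ties are arranged as well as on their total strength.

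## Appendix

### A. Proof of Proposition 1

Let $F_i(x)$ be the left side of (1). Then $x_i\,\partial S_i/\partial x_i=1-F_i(x)$, and $F_i$ increases strictly in $x_i$ from $0$ to $\infty$. So the SNEs are exactly the solutions of (1). The map $x\mapsto\bigl(1/(1+\sum_jw_{ij}a_{ij}/I_j(x))\bigr)_i$ sends $[0,1]^N$ continuously into $(0,1]^N$, so Brouwer's theorem gives a solution.

We use the following comparison principle:

**(C)** If $x\ge0$, $x'>0$ and $F(x)\le\mathbf 1\le F(x')$, then $x\le x'$.

Indeed, suppose that $t=\max_ix_i/x'_i>1$, attained at $i$. Then $I_j(x)\le tI_j(x')$, so $\pi_{ij}(x)\ge\pi_{ij}(x')$ for all $j$. This gives $F_i(x)>F_i(x')$, a contradiction.

Principle (C) gives uniqueness. If $W\le W'$, then $F(x^{W'})\le\mathbf 1$ for the function $F$ of $W$, so $x^{W'}\le x^W$.

Finally, $V$ is concave in $\ln x$. At $x^{W'}$, its partial derivatives in these coordinates are $-\sum_j(1-w'_{ij})\pi_{ij}\le0$. Hence $V(x^W)\le V(x^{W'})$. The derivatives vanish when all ties equal one, so $x^*$ is optimal. ∎

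### B. Three Lemmas

**Lemma 1.**

1. *Any $r\ge2$ users serve $\mathcal N$ at level $r/N$, by an allocation in which their rows sum to one.*
2. *Suppose $T$ serves $R$ at level $\mu\le1$ with surplus $\Delta\ge1$. The allocation extends, without changing the loads in $T$, to one by which $N-\Delta$ users serve $\mathcal N$ at level $\mu$. In particular, no covering pair has surplus above $d$.*
3. *Suppose $|T|\ge3$ and $T$ serves $\mathcal N$ at level $\mu\le1$, with some $i\in T$ having load at most $1-\sigma$, where $\sigma\in[0,1]$. Then $\mu(T,\mathcal N)\ge\mu+\sigma/(2N)$.*

*Proof.* (1) For $i\in T$, set $q_{ij}=1/N$ if $j\notin T$, and $q_{ij}=r/(N(r-1))$ if $j\in T\setminus\{i\}$.

(2) While some $j$ lies outside $R$, at least two users lie outside $T$. Choose such a user $i\ne j$, set $q_{ij}=1$, and add $i$ to $T$ and $j$ to $R$.

(3) Put $\theta=\sigma/(2N)$ and multiply the allocation by $1-\theta$. Add $2\theta$ to $q_{ij}$ for every $j\ne i$. For two other users $i'\in T$, add $\theta$ to $q_{i'i}$. All loads remain at most one, and every column sum is at least $(1-\theta)\mu+2\theta\ge\mu+\theta$. ∎

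Now let $x$ be an SNE with shares $\pi$, and write $\pi_{0j}=1-\sum_i\pi_{ij}$. By (1), the load of user $i$ under $\pi$ is $1-x_i$. Multiplying each $x_i$ by $z_i>0$ multiplies $I_j$ by
$$y_j=\pi_{0j}+\sum_i\pi_{ij}z_i,$$
and changes the welfare by
$$H(z)=\sum_i\bigl[\ln z_i+x_i(1-z_i)\bigr]-\sum_j\ln y_j.\tag{4}$$
Since $x^*\le x$, the gap is the maximum of $H$ over $(0,1]^N$.

**Lemma 2.**

1. *Let $\pi$ be an allocation with loads at most $1-\sigma$ and column sums at most $1-\nu$, where $\sigma,\nu>0$. Then $\pi$ is the matrix of SNE shares of a network in $\mathcal A_{1/(\sigma\nu)}$.*
2. *Suppose $T$ serves $R$ at level $1$ with surplus $\Delta\ge0$ and all loads at most $1-\sigma$, where $\sigma\ge0$. Then*
$$\bar\rho(W,G)\ge\Delta\ln\max\{\sigma G,\sqrt G\}-N\ln2.$$

*Proof.* (1) Set $x_i=1-\sum_jw_{ij}\pi_{ij}\ge\sigma$ and $a_{ij}=\pi_{ij}/(x_i\pi_{0j})$. Then $I_j(x)=1/\pi_{0j}$, the shares are $\pi$, and equation (1) holds. Also $I_j(\mathbf 1)\le I_j(x)/\sigma\le1/(\sigma\nu)$.

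(2) Scale the columns of the allocation $q$ so that those in $R$ sum to exactly one. Put $\eta=1/\max\{\sigma G,\sqrt G\}$ and $\pi=(1-\eta)q$. The loads are at most $1-\max\{\sigma,\eta\}$, and $\eta\max\{\sigma,\eta\}\ge1/G$. So part 1 realizes $\pi$ in $\mathcal A_G$.

Take $z_i=\eta$ on $T$ and $z_i=1$ elsewhere. Then $y_j\le2\eta$ on $R$ and $y_j=1$ elsewhere, and (4) gives the bound. ∎

For upper bounds, fix $A\in\mathcal A_G$ and take the optimal $z_i=x_i^*/x_i$. Put $u_i=-\ln z_i\ge0$ and $v_j=-\ln y_j$. Then $0\le v_j\le\ln I_j(x)\le\ln G$. Define
$$v^*=\max_jv_j,\qquad T_t=\{i:u_i>t\},\qquad R_t=\{j:v_j>t\}.$$

**Lemma 3.** *For $t,K\ge0$ and $j\in R_{t+K}$, we have $\sum_{i\in T_t}\pi_{ij}\ge1-e^{-K}$. Thus $T_t$ serves $R_{t+K}$ at level $1-e^{-K}$. Moreover,*
$$\rho(W,A)\le N(1+K)+\int_0^{v^*}\bigl(|R_{t+K}|-|T_t|\bigr)\,dt.\tag{5}$$

*Proof.* The first claim follows from
$$e^{-t-K}>y_j\ge e^{-t}\Bigl(1-\sum_{i\in T_t}\pi_{ij}\Bigr).$$
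By (4), $\rho\le N+\sum_jv_j-\sum_iu_i$. Now use $\sum_jv_j\le NK+\int_0^{v^*}|R_{t+K}|\,dt$ and $\sum_iu_i\ge\int_0^{v^*}|T_t|\,dt$. ∎

### C. Proof of Theorem 1

*Step 1: general bounds.* Choose $K=K(W)$ so that $1-e^{-K}$ exceeds each of the finitely many values $\mu(T,R)$ that are below one. By Lemma 3, $T_t$ then covers $R_{t+K}$, so the integrand in (5) is at most $d$. Hence $\bar\rho\le d\ln G+O(1)$ for every $W$.

If $W$ is regular, scale down an allocation of level above one on an extremal pair. Lemma 2(2) applies with $\sigma>0$ and gives the matching lower bound.

If $W$ is critical, then $d\ge1$. Lemma 2(2) with $\sigma=0$ gives $\bar\rho\ge\frac d2\ln G-O(1)$. Next, add one idle user to a minimum cover of $\mathcal N$. By Lemma 1(3), the enlarged set serves $\mathcal N$ at a level above one. So Lemma 2(2) also gives $\bar\rho\ge(d-1)\ln G-O(1)$.

From now on, $W$ is critical and $\kappa\ge3$.

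*Step 2: the critical upper bound.* The integrand in (5) equals $d$ only when $(T_t,R_{t+K})$ is extremal. Both sets shrink as $t$ grows, so such a pair is determined by $|R_{t+K}|\in\{N+1-k,\dots,N\}$. Thus at most $k$ extremal pairs occur, each on an interval of values of $t$. Let $\tau$ be the greatest length of these intervals, with $\tau=0$ if there are none. Put $L=\ln(4NG)$. We claim that
$$v^*\le L-\tau.\tag{6}$$

If $\tau<1$, this follows from $v^*\le\ln G$. Otherwise, let $(T,R)$ be the pair on a longest interval $[t_0,t_0+\tau)$. Applying Lemma 3 at $t_0$, with offsets increasing to $K+\tau$, gives
$$\sum_{i\in T}\pi_{ij}\ge1-e^{-\tau}\qquad\text{for all }j\in R.$$

Restrict $\pi$ to $T\times R$ and extend it by Lemma 1(2). We obtain a set $\bar T\supseteq T$ of $\kappa$ users that serves $\mathcal N$ at level $1-e^{-\tau}$, where each $i\in T$ has load at most $1-x_i$. Criticality and Lemma 1(3) give
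$$1\ge\mu(\bar T,\mathcal N)\ge1-e^{-\tau}+\frac{x_i}{2N}.$$
So $x_i\le2Ne^{-\tau}$ for all $i\in T$.

The level set $R$ is nonempty, so it contains a receiver $j$ with $v_j=v^*$. For this receiver,
$$\tfrac12I_j(x)\le I_j(x)\sum_{i\in T}\pi_{ij}=\sum_{i\in T}a_{ij}x_i\le2NGe^{-\tau}.$$
Since $v_j\le\ln I_j(x)$, this proves (6).

The integral in (5) is therefore at most
$$(d-1)(L-\tau)+\min\{k\tau,\,L-\tau\}.$$
This function is piecewise linear on $0\le\tau\le L$, with one break at $L/(k+1)$. Its values at $0$, at the break and at $L$ are $(d-1)L$, $dkL/(k+1)$ and $0$. The upper bound in (2) follows.

*Step 3: the critical lower bound.* It remains to attain the coefficient $dk/(k+1)$. Step 1 does this for $k=1$, so let $k\ge2$.

Take an extremal pair $(T,R)$ with $|R|=N+1-k$, so that $|T|=\kappa+1-k\ge1$. Let $q$ be an allocation for it with loads at most one and column sums one on $R$. List the receivers outside $R$ as $j_2,\dots,j_k$, and choose $j_1\in R$. If $T=\{i\}$, choose $j_1$ to maximize $w_{ij}$ over $R$, so that $w_{ij}\le1/2$ for all other $j\in R$.

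There are $d+k-1\ge k$ users outside $T$. Choose distinct users $i_2,\dots,i_k$ among them such that $i_l\ne j_l$ and, if $k\ge3$, also $i_l\ne j_{l-1}$. For $k=2$ this is immediate. For $k\ge3$, each of the $k-1$ indices has at least $k-2$ candidates, and at most one user is excluded by all indices. So Hall's theorem applies.

Define an allocation $q'$ that gives each receiver in $R\setminus\{i_2\}$ entirely to $i_2$. If $i_2\in R$, it splits that receiver equally among $T$. Every user in $T$ has load at most $1/2$ under $q'$. This is clear if $|T|\ge2$. If $|T|=1$, then $k=\kappa\ge3$, so $i_2\ne j_1$.

For $0<\eta\le1/(2N)$, define $\pi'$ as follows.

- Its columns in $R$ are those of $(1-\eta)q+\eta q'$.
- For $2\le l\le k$, column $j_l$ has the entry $1-(N+l)\eta$ in row $i_l$. If $l<k$, it also has the entry $(N+l)\eta$ in row $i_{l+1}$.

The diagonal is zero by the choice of the $i_l$. Users in $T$ have load at most $1-\eta/2$. User $i_l$ has load at most $(N+l-1)\eta+1-(N+l)\eta=1-\eta$. By Lemma 2(1), $\pi=(1-\eta^k)\pi'$ is realized in $\mathcal A_G$ with $G=2\eta^{-(k+1)}$.

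Take $z_i=\eta^k$ on $T$, $z_{i_l}=\eta^{k+1-l}$, and $z_i=1$ elsewhere. Then $y_j\le3\eta^k$ on $R$, and $y_{j_l}\le(2N+2)\eta^{k+1-l}$ for $l\ge2$. In (4), the powers of $\eta$ from $i_l$ and $j_l$ cancel, which leaves
$$\rho\ge dk\ln\frac1\eta-N\ln(2N+2)=\frac{dk}{k+1}\ln G-O(1).\qquad∎$$

### D. Proof of Theorem 2

Put $r=\max\{2,\lceil N/\ln G\rceil\}$. Then
$$r\le N,\qquad N/r\le\ln G,\qquad r\ln G\le N+2\ln G.\tag{7}$$

Apply Lemma 3 with $K=\ln(N/r)$, so that $T_t$ serves $R_{t+K}$ at level $1-r/N$. Suppose this pair has surplus $\Delta>d+r$. Extend it by Lemma 1(2), and add $r$ further users with the allocation of Lemma 1(1). This covers $\mathcal N$ with $N-\Delta+r<\kappa$ users, which is impossible. So (5) and (7) give
$$\bar\rho\le N(1+\ln\ln G)+(d+r)\ln G\le d\ln G+E.$$

The lower bound is trivial if $d\le r$, since then $d\ln G\le E$. Otherwise, add $r$ users to a minimum cover to reach level $1+r/N$. Scaling down to level one makes all loads at most $1-r/(2N)$. Lemma 2(2) and (7) give
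$$\bar\rho\ge(d-r)\ln G-N\ln(4\ln G)\ge d\ln G-E.\qquad∎$$

### E. Proof of Theorem 3

If $w=0$, then $\kappa=2$. For $w>0$ and nonempty $R$, summing the loads gives $\mu(T,R)\le|T|/(w|R|)$. By Lemma 1(1), equality holds when $R=\mathcal N$ and $|T|\ge2$. Hence $\kappa=\max\{2,\lceil Nw\rceil\}$, and Corollary 1 gives the threshold.

Let $2/N<w<1$. If $Nw$ is not an integer, then $W$ is regular with $d=\lceil N\varepsilon\rceil-1$. If $Nw$ is an integer, then $d=N\varepsilon$. A covering pair has surplus at most $\varepsilon|R|$, so every extremal pair has $R=\mathcal N$ and $\mu=1$. Thus $W$ is critical with $k=1$. Theorem 1 now gives the stated values of $D$.

To prove (3), assume $N\varepsilon<1$ and put $\delta=\varepsilon/w$, so that $(N-1)\delta<1$. Since $x_i=1-w\sum_j\pi_{ij}$ and $1-y_j=\sum_i\pi_{ij}(1-z_i)$, identity (4) becomes
$$H(z)=\sum_i(\ln z_i+1-z_i)+\sum_jf(y_j),\qquad f(y)=-\ln y-w(1-y).\tag{8}$$
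The function $f$ is convex and nonincreasing on $(0,1]$.

Sort the two sequences separately, so that $z_1\le\dots\le z_N\le1$ and $y_1\le\dots\le y_N$. Define $\tilde y_1=z_1$ and
$$\tilde y_l=(l-1)\delta\,z_{l-1}+\bigl(1-(l-1)\delta\bigr)z_l,\qquad 2\le l\le N.$$

The sum $y_1+\dots+y_m$ is a nonnegative combination of the $z_i$ and $1$ with total weight $m$. Each $z_i$ has weight at most $1/w=1+\delta$. Filling the smallest values first gives
$$\sum_{l\le m}y_l\ \ge\ (1+\delta)\sum_{l<m}z_l+\bigl(1-(m-1)\delta\bigr)z_m=\sum_{l\le m}\tilde y_l.$$
The numbers $-f'(y_l)$ are nonnegative and nonincreasing in $l$. Convexity and summation by parts therefore yield
$$\sum_l\bigl[f(\tilde y_l)-f(y_l)\bigr]\ge\sum_l\bigl(-f'(y_l)\bigr)(y_l-\tilde y_l)\ge0.$$
Substituting $\tilde y$ for $y$ in (8) and collecting the linear terms gives
$$H(z)\le N\varepsilon(1-z_N)+\sum_l\ln\frac{z_l}{\tilde y_l}.\tag{9}$$
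Since $\tilde y_l/z_l\ge1-(l-1)\delta=(1-l\varepsilon)/(1-\varepsilon)$, the right side of (3) is an upper bound.

For tightness, let $\tilde\pi$ have the coefficients of $\tilde y_l$ as the column of receiver $l+1$, taken modulo $N$. Its diagonal is zero because $N\ge3$. Its loads are at most one and its columns sum to one. Lemma 2(1) realizes $(1-\eta)\tilde\pi$ for every $\eta\in(0,1)$.

As $\eta\to0$ with $z$ fixed, $H(z)$ tends to the right side of (9). Now take $z_l=\theta^{N+1-l}$ and let $\theta\to0$. The limit is the right side of (3). ∎

### F. Proofs of Proposition 2 and Theorem 4

*Proposition 2.* A receiver outside $C(T)$ can be served at no load. A receiver in $C(T)$ costs one unit of load, however it is split. So $|C(T)|\le|T|$ is necessary for $T$ to cover $\mathcal N$.

For $|T|\ge2$ it is also sufficient. Restrict a fixed-point-free permutation of $T$ to $C(T)\cap T$, and extend it to an injection $C(T)\to T$. This assigns each common friend to a distinct transmitter other than itself.

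It is NP-complete to decide whether a graph has a total dominating set of size at most $m$, that is, a set containing a neighbor of every vertex [13]. We may assume that $m$ lies between $2$ and the number of vertices. Take the vertices and $m$ extra users as $\mathcal N$. Set $w_{ij}=0$ on the edges of the graph and $w_{ij}=1$ on all other pairs. Then $C(T)$ consists of the $m$ extra users and the vertices with no neighbor in $T$. Hence $\kappa\le m$ exactly when the graph has a total dominating set of size at most $m$. ∎

*Theorem 4.* Put $m_0=\ln N/\ln(1/P_L)$ and fix $\xi\in(0,1)$. Let $T$ consist of the first $m=\lceil(1+\xi)m_0\rceil$ users. Then $\Pr[C(T)\ne\emptyset]\le NP_L^{m-1}\to0$. So with high probability $C(T)$ is empty and $\kappa\le m$.

Now let $m'=\lfloor(1-\xi)m_0\rfloor$. For a fixed set of size $m'$, the number of common friends outside it is binomial, with mean at least $N^\xi/2$ for large $N$. By the Chernoff bound, it is at most $m'$ with probability $e^{-\Omega(N^\xi)}$. A union bound over at most $N^{m'}$ sets shows that, with high probability, none of them covers $\mathcal N$. Supersets of covers are covers, so $\kappa>m'$.

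When $C(T)$ is empty, choose for each $j$ a user $i\in T\setminus\{j\}$ with $w_{ij}=0$, and set $a_{ij}=G-1$. Set all other gains to zero. The SNE is $\mathbf 1$, with welfare $-N-N\ln G$. Lowering the powers in $T$ to $1/(NG)$ gives welfare at least $-m\ln(NG)-N-1$. The difference is the claimed bound. ∎

### G. Proof of Theorem 5

Write $s_i=\sum_jw_{ij}$. Suppose a set $T$ of $m\ge3$ users has average $s_i$ at most $\bar s$, where $\bar s>0$. Put $b_i=\max\{2-s_i/\bar s,\,0\}$ for $i\in T$. Then $\sum_{i\in T}b_i\ge m$, and
$$b_i\le2,\qquad b_is_i\le\bar s,\qquad\sum_{i\in T\setminus\{j\}}b_i\ge m-2\quad\text{for all }j.\tag{10}$$

*Ties chosen first.* Let $W\in\mathcal W_B$ and $m=\lceil B/N\rceil+2$. If $m\le N$, apply (10) with $\bar s=B/N$ to the $m$ users with the smallest $s_i$. The allocation $q_{ij}=b_i/(m-2)$ for $j\ne i$ shows that they cover $\mathcal N$. So in all cases $\kappa\le B/N+3$.

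Homogeneous ties with $w=B/(N(N-1))$ have $\kappa\ge Nw\ge B/N$. Theorem 2 now gives the first estimate.

*Network chosen first, lower bound.* Take $r$ as in (7), and put $m=\lceil\sqrt B\rceil+r+2\ge5$. If $m>N$, then $(N-\sqrt B)\ln G=O(E)$ and there is nothing to prove. Otherwise, fix a set $T$ of $m$ users. Set $a_{ij}=(G-1)/m$ for $i\in T$ and $j\ne i$, and set all other gains to zero.

Given any $W\in\mathcal W_B$, apply (10) with $\bar s=B/m$. Put $\theta=r/(2N)$, and let $\underline x_i=\theta b_i$ on $T$ and $\underline x_i=0$ elsewhere. For $i\in T$ we have $\pi_{ij}(\underline x)\le b_i/(m-2)$, so
$$F_i(\underline x)\le2\theta+\frac{B}{m(m-2)}\le\frac rN+\frac{\sqrt B}{m}\le1.$$
By (C), $x^W\ge\underline x$. Hence $I_j(x^W)\ge1+(G-1)\theta(m-2)/m\ge G\theta/2$ for every $j$, and
$$V(x^W)\le-N-N\ln(G\theta/2).$$

The powers $1/G$ on $T$ and $1$ elsewhere give welfare at least $-m\ln G-N-N\ln2$. By (7),
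$$\rho(W,A)\ge(N-m)\ln G-N\ln(8\ln G)=(N-\sqrt B)\ln G-O(E).$$

*Network chosen first, upper bound.* Fix $A\in\mathcal A_G$ and any set $R$ of $m\ge1$ receivers. Define
$$V_R(x)=\sum_i(\ln x_i-x_i)-\sum_{j\in R}\ln I_j(x)\ \ge\ V(x).$$
Let $\hat x$ be the SNE when each user has a unit tie to every other member of $R$ and no further ties. The function $V_R$ is concave in $\ln x$, and (1) is its stationarity condition. So $\hat x$ maximizes $V_R$.

The loads $\ell_i=1-\hat x_i=\sum_{j\in R}\pi_{ij}(\hat x)$ sum to at most $m$. Let $T$ consist of $m$ users with the largest loads, and put $\ell=\min_{i\in T}\ell_i<1$. Outside $T$, each load is at most $\ell$, and these loads sum to at most $m(1-\ell)$.

Obtain $x'$ from $\hat x$ by raising all powers outside $T$ to one. No term $\ln x_i-x_i$ decreases. Using $\ln(1+t)\le t$,
$$\sum_{j\in R}\ln\frac{I_j(x')}{I_j(\hat x)}\le\sum_{i\notin T}\frac{\ell_i^2}{1-\ell_i}\le\frac{\ell}{1-\ell}\,m(1-\ell)\le m.$$
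Thus $V_R(x')\ge V_R(\hat x)-m\ge V(x^*)-m$.

Now let $W$ have unit ties only from $T$ to $R$. Its SNE equals one outside $T$. By (1) and concavity, it maximizes $V_R$ subject to that constraint. Therefore
$$V(x^W)\ge V_R(x^W)-(N-m)\ln G\ge V(x^*)-m-(N-m)\ln G.$$
Take $m=\lfloor\sqrt B\rfloor$ to finish. If $B<1$, use $\rho\le N\ln G$ instead. ∎
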